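# THE BFGS METHOD CAN FAIL UNDER EVERY STRONG WOLFE LINE SEARCH ON CONVEX PROBLEMS WITH ROOT OR ENTROPY SINGULARITIES

Claude

*Autonomous unpublished manuscript*

**Abstract** The classical BFGS method is studied for objectives with a term $-\varrho^p$ $(0<p<1)$ or $\varrho\ln\varrho$, where $\varrho$ vanishes on the boundary of a convex domain. Suppose that a piece of this boundary is curved in one direction and flat in the others, and that the smooth part of the objective has nonzero slope and positive curvature along a flat direction. We prove that, from an open set of initial points and matrices, every choice of strong Wolfe steps makes the iterates converge to a nonoptimal boundary point. The result applies to the strictly convex analytic functions $\operatorname{tr}(X\ln X-X)$ and $\operatorname{tr}(X-X^p/p)$ of a positive definite $2\times2$ matrix. For the entropy, and for $p\ge1/2$, the failure also occurs with the identity as initial matrix, on an open set of added linear terms and starting points. A two-sided cautious update restores global convergence for sums of a $C^1$ function and an essentially smooth convex function with a bounded level set.

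**Key words** BFGS; Wolfe line search; Lipschitz continuity; entropy; jamming; cautious update

**2020 MR Subject Classification** 90C53; 90C25; 65K05

## 1 Introduction

Let $\Omega\subset\mathbb R^n$ be open and convex, let $f\in C^1(\Omega)$, and consider

$$\min\{f(x)\mid x\in\Omega\}.\tag{1.1}$$

When the minimizer lies in $\Omega$, problem (1.1) can be treated as unconstrained by rejecting trial points outside $\Omega$. Write $g_j=g(x_j)=\nabla f(x_j)$, $s_j=x_{j+1}-x_j$ and $y_j=g_{j+1}-g_j$. Starting from $B_0\succ0$, the BFGS method sets $d_j=-B_j^{-1}g_j$, $x_{j+1}=x_j+\alpha_jd_j$ and

$$B_{j+1}=B_j-\frac{g_jg_j^T}{g_j^TB_j^{-1}g_j}+\frac{y_jy_j^T}{y_j^Ts_j}.\tag{1.2}$$

Fix any constants $0<\zeta_1<\zeta_2<1$ and $0<\zeta_3<\infty$. We call a step *admissible* if $\alpha_j>0$, $x_{j+1}\in\Omega$ and

$$f(x_{j+1})\le f(x_j)+\zeta_1g_j^Ts_j,\tag{1.3}$$

$$g_{j+1}^Ts_j\ge\zeta_2g_j^Ts_j,\tag{1.4}$$

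$$g_{j+1}^Ts_j\le-\zeta_3g_j^Ts_j.\tag{1.5}$$

Conditions (1.3)–(1.4) are the weak Wolfe–Powell (WWP) conditions. Adding (1.5) with $\zeta_3=\zeta_2$ gives the strong Wolfe conditions.

Powell [2] proved that WWP steps give $f(x_j)\to\min f$ when $f$ is convex and $C^2$ and the initial level set is a compact subset of $\Omega$; see also [3]. Without convexity there are counterexamples by Dai [4, 6], Mascarenhas [5] and Diao [7]. For nonsmooth convex functions, following Lewis and Overton [8] and Guo and Lewis [9], Xie [10] proved convergence on several classes and constructed failures for a specified bracketing line search. Each of these counterexamples is built around a particular orbit with particular step-sizes, so it does not exclude success with another line search.

Yuan, Zhao and Yu [1] name $\ln x$ and $x^{1/2}$ near zero as reasons for dropping gradient Lipschitz continuity. They modify the method by a projection step and a cautious update in the spirit of Li and Fukushima [11]. Mannel [12] treats continuous gradients for a cautious limited memory method. However, the analysis in [1] assumes a bounded gradient on the level set, whereas the derivatives of its two motivating functions are unbounded. It also leaves open whether such singularities call for any modification of BFGS.

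**Our Contributions** We prove the following, in exact arithmetic.

⋆ Near a boundary point with a root or entropy singularity satisfying Assumptions 3.1–3.2, BFGS converges to a nonoptimal point for **every** sequence of admissible steps, from an **open** set of initial data (Theorem 3.6). We know of no earlier convex counterexample that is independent of the strong Wolfe line search used.

⋆ For the entropy and for roots with $p\ge1/2$, the same holds with $B_0=I$ on an open set of added linear terms and starting points (Theorem 3.7).

⋆ The examples include the negative von Neumann entropy of a $2\times2$ matrix, and an explicit strongly convex function in each dimension $n\ge3$. In the matrix family (2.2) below, the logarithmic barrier $p=0$ is the only member on which BFGS is globally convergent (Corollary 3.8).

⋆ A two-sided cautious update converges under WWP steps for a $C^1$ function plus an essentially smooth convex function with a bounded level set. No bound on the gradient is needed (Theorem 4.2).

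## 2 Motivation and Background of the Construction

The singular terms we consider are

$$\varphi_p(r)=-r^p/p\quad(0<p<1),\qquad\varphi_1(r)=r\ln r-r.\tag{2.1}$$

Like $-\ln r$, they have infinite slope at zero, which keeps minimizers off the boundary. Unlike $-\ln r$, they stay finite there, so a bounded level set can reach the boundary.

Our main examples live on the real positive definite $2\times2$ matrices, with the Frobenius inner product:

$$F_0(X)=\operatorname{tr}X-\ln\det X,\qquad F_p(X)=\operatorname{tr}(X-X^p/p)\ \ (0<p<1),\qquad F_1(X)=\operatorname{tr}(X\ln X-X).\tag{2.2}$$

Each is analytic and strictly convex, has bounded level sets, and is minimized at $X=I$. A strongly convex example for $n\ge3$ and $0<p<1$ is

$$f(x)=\tfrac12\|x\|^2+\varphi_p\big(x^{(1)}-(x^{(2)})^2\big).\tag{2.3}$$

Informally, the failure works as follows. The search direction is almost parallel to a line in the boundary, but has a small component in the curved direction. The search ray is therefore a short chord of $\Omega$. Condition (1.4) holds only near the far end of this chord, where the gradient is much larger than before. The update then produces another direction of the same kind, with a much shorter chord. We borrow the word *jamming* from the theory of feasible direction methods; see Wolfe [13].

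The scales in this process obey a linear recurrence. Put

$$\sigma=\frac1{2(1-p)}\ \text{ if }0<p\le\tfrac12,\qquad\sigma=1\ \text{ if }\tfrac12\le p\le1,\qquad P(t)=t^3-\sigma(t^2-t+2).$$

Since $1/2<\sigma\le1$, we have $P'>0$, $P(1)=1-2\sigma<0$ and $P(2\sigma)=2\sigma(2\sigma-1)(\sigma+1)>0$. Thus $P$ has a single real root $q\in(1,2\sigma)$. Its other roots have squared modulus $2\sigma/q$, which is less than $q^2$ because $q^3=\sigma(q^2-q+2)>2\sigma$. Consequently every solution of

$$a_{j+3}=\sigma(a_{j+2}-a_{j+1}+2a_j),\qquad j\ge0,\tag{2.4}$$

is $O(q^j)$. For $\sigma=1$, $q=1.353\ldots$.

Given a solution of (2.4), let $D_j=2\sigma a_j-a_{j+1}$. We call the solution a *profile* if, for some $c_*\in(0,1]$,

$$\min\{a_j,\ D_j,\ a_{j+1}-a_j,\ D_{j+1}-D_j\}\ge c_*q^j\qquad\text{for all }j\ge0.\tag{2.5}$$

**Lemma 2.1** The sequence $a_j=q^j$ is a profile. If $\sigma=1$, so is the solution with $(a_0,a_1,a_2)=(5,7,9)$.

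**Proof** The first claim follows from $1<q<2\sigma$. For $\sigma=1$ we have $(t+1)P(t)=t^4-t-2$. Hence $q^j$ and the four sequences in (2.5) all satisfy $t_{j+4}=t_{j+1}+2t_j$. The four sequences begin with $(5,7,9,12)$, $(3,5,6,7)$, $(2,2,3,5)$ and $(2,1,1,4)$. These terms are positive, so (2.5) follows by induction. □

## 3 Nonconvergence of the BFGS Method

Let $0<p\le1$ and $\bar x\in\partial\Omega$. Both of the following assumptions are local.

**Assumption 3.1** Near $\bar x$ we have $\Omega=\{\varrho>0\}$, where

$$\varrho(x)=\min_{|\omega|\le\bar\omega}A(x,\omega),\qquad A(x,\omega)=\nu(\omega)^Tx+\chi(\omega).$$

Here $\nu$ and $\chi$ are $C^2$ functions of the scalar $\omega$, the vectors $\nu(0)$ and $\nu'(0)$ are linearly independent, $A(\bar x,0)=A_\omega(\bar x,0)=0$, and $A_{\omega\omega}(\bar x,\omega)>0$ for $|\omega|\le\bar\omega$.

**Assumption 3.2** Near $\bar x$ we have $f=h+\varphi_p\circ\varrho$ on $\Omega$, where $h$ is $C^2$ in a full neighborhood of $\bar x$. There is a vector $e$ with

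$$\nu(0)^Te=\nu'(0)^Te=0,\qquad\nabla h(\bar x)^Te<0,\qquad e^T\nabla^2h(\bar x)e>0.$$

Rescale $\omega$ and $e$ so that $A_{\omega\omega}(\bar x,0)=1$ and $\nabla h(\bar x)^Te=-1$. Put $G=\nabla^2h(\bar x)$, $\lambda=e^TGe$ and $\Pi=I-ee^T/\|e\|^2$. By the implicit function theorem, the minimizing parameter $\omega(x)$ is $C^1$ near $\bar x$, and $\nabla\varrho(x)=\nu(\omega(x))$. Let $\mu(x)=-\varphi_p'(\varrho(x))$.

**Definition 3.3** Let $V$ be a neighborhood of $\bar x$. The method *jams in $V$* from $(x_0,B_0)$ if the following hold.

1) An admissible step exists at every iteration, whichever admissible steps were taken before.

2) Every run with admissible steps stays in $V$ and converges to a point $x_\infty\in\partial\Omega$. For large $j$, both $\ln\|g_j\|$ and $-\ln\|x_j-x_\infty\|$ lie between positive multiples of $q^j$.

3) The objective, extended by continuity, decreases at a nonzero rate along a segment of $\partial\Omega$ through $x_\infty$.

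In particular, $x_\infty$ is not locally optimal even among boundary points.

**Conventions.** Fix a profile and a large parameter $L$, and put $\eta=\exp(-c_*L/4)$. Constants in $O(\cdot)$ depend only on the data in the assumptions, the $\zeta_i$ and the profile. The symbol $o(1)$ denotes a quantity that tends to zero as $L\to\infty$, **uniformly in all indices and all choices of steps**, and $o(t)$ means $o(1)t$.

We start from a point $x_0\in\Omega$ and allow a linear term $c^Tx$ in the objective. Write $\omega_j=\omega(x_j)$, $\nu_j=\nu(\omega_j)$, $\varrho_j=\varrho(x_j)$ and $\mu_j=\mu(x_j)$, so that

$$g_j=\nabla h(x_j)+c-\mu_j\nu_j.$$

We require

$$\|x_0-\bar x\|\le\eta,\qquad|\ln\mu_0-La_0|\le1,\qquad\text{and either }c=0\text{ or }\|c-\mu_0\nu_0\|\le\eta.\tag{3.1}$$

Let $m_j=\mu_j\sqrt{\varrho_j}$. If $\mu_j\ge1$, then (2.1) gives

$$\varrho_j\le1/\mu_j,\qquad\max\{1,m_j\}=\mu_j^{1-\sigma}.\tag{3.2}$$

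At the current point $x_k$, the normal and curved components of a vector $z$ are measured by

$$\mathcal N(z)=\nu_k^Tz,\qquad\mathcal E(z)=-\nu'(\omega_k)^Tz.$$

By linear independence, there are vectors $z_1,z_2=O(1)$ and $e'=e+O(\|x_k-\bar x\|)$ on which $(\mathcal N,\mathcal E)$ takes the values $(1,0)$, $(0,1)$ and $(0,0)$, respectively.

We now define chains and good directions recursively. A *chain* is a sequence $x_0,\dots,x_k$ satisfying (3.1) in which each $s_j=\delta_jv_j$, $\delta_j>0$, is an admissible step along a good direction $v_j$. For a chain, put

$$\theta_j=\omega_{j+1}-\omega_j,\qquad u_j=\mu_j\theta_j,\qquad u_{-1}=1,\qquad\kappa_j=y_j^Tv_j.$$

Let $K=(1+\zeta_3)/(1-\zeta_2)$. A vector $v_k$ is *good* at the end of the chain if, with $N_k=\mathcal N(v_k)$ and $E_k=\mathcal E(v_k)$,

(G1) $g_k^Tv_k=-1$ and $\|v_k-e\|\le1/L$;

(G2) $E_k>0$ and $0.9\,u_{k-1}\le\mu_kN_k/E_k\le1.1\,u_{k-1}$;

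(G3) $|\ln E_k+L(a_{k+1}-\sigma a_k)|\le1$ if $k\le1$, and $\lambda/2\le u_{k-1}E_k/\delta_{k-2}\le10K\lambda$ if $k\ge2$.

By (G1), conditions (1.4)–(1.5) say exactly that $\kappa_j\in[1-\zeta_2,1+\zeta_3]$. Also $y_j^Ts_j=\kappa_j\delta_j$.

The first lemma describes every admissible step along a good direction.

**Lemma 3.4** Let $L$ be large, and let $v_k$ be good at the end of a chain. Then some step along $v_k$ has $\kappa_k=1$, and every step in $\Omega$ with $\kappa_k\in[1-\zeta_2,1+\zeta_3]$ is admissible. Every step of every chain satisfies

$$\max\{\tfrac32u_{j-1},m_j\}\le u_j\le3(u_{j-1}+m_j),\qquad\mu_{j+1}\ge\mu_j,\qquad\frac{\theta_j}{\delta_jE_j},\ \frac{\mu_{j+1}E_j\theta_j}{\kappa_j}\in[\tfrac12,3].\tag{3.3}$$

Moreover, for the quantities defined by the chain,

$$\ln\mu_j=La_j+O(q^j),\qquad\ln\theta_j=-\sigma La_j+O(q^j),\qquad\ln\delta_j=-LD_j+O(q^j),\tag{3.4}$$

$$\delta_j,\ \ \frac{\mu_j}{\mu_{j+1}},\ \ \frac{\delta_{j+1}}{\delta_j},\ \ \frac{\theta_{j+1}}{\theta_j}\ \le\ \eta^{q^j},\qquad\sum_j\delta_j\le2\eta,\qquad\|x_j-\bar x\|=O(\eta).\tag{3.5}$$

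**Proof** We use induction on $k$. Assume (3.3) for $j<k$.

*Step 1: the scales.* Let $M_j=\ln\mu_j$. By (3.2) and (3.3),

$$\mu_j^{1-\sigma}\le u_j\le6^{j+1}\mu_j^{1-\sigma}.$$

Hence, for $j<k$ and with errors $O(j+1)$,

$$\ln\theta_j\approx-\sigma M_j,\qquad M_{j+1}\approx\sigma M_j-\ln E_j,\qquad\ln\delta_j\approx M_{j+1}-2\sigma M_j.$$

For $2\le j\le k$, (G3) now gives $\ln E_j=\sigma M_{j-1}-2\sigma M_{j-2}+O(j)$. Thus $M_j$ satisfies (2.4) up to errors $O(j+1)$. By (3.1) and (G3), $M_j-La_j=O(1)$ for $j\le\min\{2,k\}$. Since all solutions of (2.4) are $O(q^j)$, superposition gives

$$M_j-La_j=O\Big(\sum_{i\le j}(i+1)q^{j-i}\Big)=O(q^j),\qquad j\le k.$$

This proves (3.4) for the chain, with constants independent of $k$. For large $L$, (3.5) follows from (2.5).

Put $W=u_{k-1}+m_k$. The same estimates give

$$\ln W=(1-\sigma)La_k+O(q^k),\qquad\ln E_k=-L(a_{k+1}-\sigma a_k)+O(q^k).$$

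The logarithms of $E_kW$ and $W/(\mu_kE_k)$ are therefore $-L(a_{k+1}-a_k)+O(q^k)$ and $-LD_k+O(q^k)$. Hence

$$E_kW\le\eta,\qquad W/(\mu_kE_k)\le\eta.\tag{3.6}$$

*Step 2: the search ray.* For $0<\tau\le1/L$, let $x=x_k+\tau v_k$ and $\theta=\omega(x)-\omega_k$. We have $A(x,\omega_k)=\varrho_k+\tau N_k$ and $A_\omega(x,\omega_k)=-\tau E_k$. Between $\omega_k$ and $\omega(x)$ we have $A_{\omega\omega}(x,\cdot)=1+o(1)$. Taylor's theorem at $\omega(x)$ gives

$$\theta=(1+o(1))\tau E_k,\qquad\varrho(x)=\varrho_k+\tau N_k-(1+o(1))\theta^2/2.$$

Also $\nu(\omega(x))^Tv_k=N_k-E_k\theta+O(\theta^2)=N_k-(1+o(1))E_k\theta$. Set $U=\mu_k\theta$ and $w=\mu_kN_k/E_k$. Then

$$\mu_k^2\varrho(x)=m_k^2+(1+o(1))wU-(1+o(1))U^2/2.\tag{3.7}$$

Let $\bar U=w+\sqrt{w^2+2m_k^2}$. By (G2),

$$\max\{2w,\sqrt2\,m_k\}\le\bar U\le2.2W.$$

If $\varrho(x)\ge0$, then (3.7) gives $U\le(1+o(1))\bar U\le3W$, and (3.6) gives $\tau\le6\eta<1/L$. Since $\Omega$ is convex, the entire ray meets $\Omega$ in an interval $0\le\tau<\bar\tau$ with $\bar\tau\le6\eta$.

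*Step 3: the line search conditions.* By (3.6), $\mu_kN_k=wE_k=O(\eta)$. Therefore, on this interval,

$$\kappa(\tau):=(g(x)-g_k)^Tv_k=o(1)+\frac{\mu(x)}{\mu_k}E_k\big((1+o(1))U-w\big).\tag{3.8}$$

As $\tau\uparrow\bar\tau$, we have $\mu(x)\to\infty$, and (3.7) eventually gives $U\ge(2-o(1))w$. So $\kappa(\tau)\to\infty$. Since $\kappa(0)=0$, the value $1$ is attained.

Now take any $\tau$ with $\kappa(\tau)\in[1-\zeta_2,1+\zeta_3]$. Since $E_kU\le3\eta$, (3.8) forces $\mu_k/\mu(x)=O(\eta)$. By (2.1), $\varrho(x)=o(\varrho_k)$. The left side of (3.7) is then $o(m_k^2)$, so $U=(1+o(1))\bar U$. Equation (3.8) becomes

$$\kappa(\tau)=o(1)+\mu(x)E_k\theta\,\big(1-w/U+o(1)\big),\qquad0<w/U\le\tfrac12+o(1).$$

These estimates give (3.3) for $j=k$.

It remains to check (1.3). We have $\varphi_p(\varrho(x))\le0$ and $-\varphi_p(\varrho_k)=O(\mu_k\varrho_k)$. Furthermore,

$$\mu_k\varrho_k=m_k^2/\mu_k\le U\theta=O(\eta\tau).$$

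The smooth part $h+c^Tx$ changes by $\tau(-1+\mu_kN_k)+O(\tau^2)$. The objective thus decreases by at least $(1-o(1))\tau\ge\zeta_1\tau$. □

We next express the past gradient differences in the frame at $x_k$. Consider a chain with $k\ge1$, and put $\bar u_j=\mu_j(\omega_k-\omega_j)$. Then $\bar u_k=0$, $\bar u_{k-1}=u_{k-1}$, and $\bar u_j=(1+o(1))u_j$ for $j<k$ by (3.5). By (3.3), $\mu_j\theta_j^2=O(\delta_j\mu_j/\mu_{j+1})=O(\eta\delta_j)$. Expanding $\nu$ at $\omega_k$ gives, for $j<k$ and any $z$,

$$\mu_j\nu_j^Tz=\mu_j\mathcal N(z)+\bar u_j\mathcal E(z)+O(\eta\delta_j\|z\|).$$

It follows that

$$y_j^Tz=\delta_je^TGz-(\mu_{j+1}-\mu_j)\mathcal N(z)-(\bar u_{j+1}-\bar u_j)\mathcal E(z)+o(\delta_j\|z\|),\qquad j<k.\tag{3.9}$$

Using (3.1) for the linear term, we also get

$$g_j^Tz=\nabla h(\bar x)^Tz+O\big(\mu_k|\mathcal N(z)|+u_{k-1}|\mathcal E(z)|+\eta\|z\|\big),\qquad j\le k.\tag{3.10}$$

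The second lemma is the core of the argument. It shows that the BFGS matrix reproduces good directions.

**Lemma 3.5** Let $L$ be large, and let $x_0,\dots,x_k$ be a chain with $k\ge2$. Suppose that

$$B=B_*+\sum_{j<k}\frac{y_jy_j^T}{\kappa_j\delta_j}-\sum_{j<k}b_jg_jg_j^T\tag{3.11}$$

is positive definite, where $b_j\ge0$, $B_*\succeq0$ and $\|B_*-\Pi\|\le\eta$. Then $v=-B^{-1}g_k/(g_k^TB^{-1}g_k)$ is good.

**Proof** Write $N=\mathcal N(v)$, $E=\mathcal E(v)$ and $b_k=v^TBv$. Then $Bv=-b_kg_k$, and $v$ minimizes $z^TBz$ subject to $g_k^Tz=-1$.

For $0\le j\le k-2$, put $\pi_j=(u_{j+1}-u_j)/u_{k-1}$. Since $u_{j+1}\ge\frac32u_j$,

$$\pi_j>0,\qquad\sum_{j\le k-2}\pi_j\le1,\qquad\pi_{k-2}\ge\tfrac13,\qquad\bar u_{j+1}-\bar u_j=(1+o(1))\pi_ju_{k-1}.\tag{3.12}$$

*Step 1: $v$ is close to $e$.* Define

$$Q(z)=z^TB_*z+\sum_{j<k}\frac{(y_j^Tz)^2}{\kappa_j\delta_j}.$$

By (3.10), we can rescale $e'$ to a vector $\hat e=e+O(\eta)$ with $g_k^T\hat e=-1$. Equations (3.9)–(3.10) give $y_j^T\hat e=O(\delta_j)$ and $g_j^T\hat e=-1+O(\eta)$. In particular $Q(\hat e)=O(\eta)$. From

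$$0<b_k\le\hat e^TB\hat e=Q(\hat e)-\sum_{j<k}b_j(g_j^T\hat e)^2$$

we obtain

$$\sum_{j\le k}b_j=O(\eta).\tag{3.13}$$

Since $g_j^Tv+1=-\sum_{i=j}^{k-1}y_i^Tv$, the Cauchy inequality gives $(g_j^Tv+1)^2=O(\eta)Q(v)$. Hence

$$Q(v)=b_k+\sum_{j<k}b_j(g_j^Tv)^2=O(\eta)\big(1+\eta Q(v)\big).$$

Thus $Q(v)=O(\eta)$, $g_j^Tv=-1+O(\eta)$ and $y_j^Tv=O(\eta)$.

Taking $j=k-1$ and $j=k-2$ in (3.9), we find that both

$$(1+o(1))\mu_kN-u_{k-1}E\qquad\text{and}\qquad o(1)\mu_kN+(\pi_{k-2}+o(1))u_{k-1}E$$

are $O(\eta(1+\|v\|))$. Since $\pi_{k-2}\ge1/3$, so are $\mu_kN$ and $u_{k-1}E$. Now (3.10) gives

$$\nabla h(\bar x)^Tv=-1+O(\eta(1+\|v\|)).$$

Also $\|\Pi v\|^2\le Q(v)+\eta\|v\|^2$. These two relations yield $\|v-e\|=O(\sqrt\eta\,(1+\|v\|))$, and hence $v=e+O(\sqrt\eta)$. This proves (G1), and shows that $B_*v=o(1)$.

*Step 2: the sign and size of $E$.* Put

$$r_j=\frac{y_j^Tv}{\kappa_j\delta_j},\qquad\hat N=\frac{\mu_kN}{\delta_{k-2}},\qquad\hat E=\frac{u_{k-1}E}{\delta_{k-2}},\qquad Z=1+|\hat N|+|\hat E|.$$

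By (3.5), (3.9) and (3.12),

$$\kappa_jr_j=\lambda+o(Z)\quad(j\le k-3),\qquad\kappa_{k-2}r_{k-2}=\lambda-\pi_{k-2}\hat E+o(Z).\tag{3.14}$$

In particular $r_j=O(Z)$ for $j\le k-2$. The equation $Bv=-b_kg_k$ reads

$$\sum_{j<k}r_jy_j=\sum_{j\le k}b_j(g_j^Tv)g_j-B_*v.\tag{3.15}$$

Take the inner product of (3.15) with $z_1$. By (3.10) and (3.13), the right side is $o(\mu_k)$. On the left, $y_j^Tz_1=-(1+o(1))\mu_{j+1}$, and $\sum_{j\le k-2}\mu_{j+1}=o(\mu_k)$. Therefore $r_{k-1}=o(Z)$. Dividing (3.9), with $j=k-1$ and $z=v$, by $\delta_{k-2}$ then gives

$$\hat N=\hat E+o(Z).\tag{3.16}$$

Next take the inner product of (3.15) with $z_2$. The right side is $o(u_{k-1})$. On the left, $y_{k-1}^Tz_2=O(u_{k-1})$. For $j\le k-2$ we have $y_j^Tz_2=-(1+o(1))\pi_ju_{k-1}$, because $u_{j+1}-u_j\ge1/2$. Hence $\sum_{j\le k-2}\pi_jr_j=o(Z)$. Substituting (3.14), we obtain

$$\hat E=\frac{\lambda\kappa_{k-2}}{\pi_{k-2}^2}\sum_{j\le k-2}\frac{\pi_j}{\kappa_j}+o(Z).\tag{3.17}$$

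Every term of this sum is positive, whatever steps were chosen. By (3.12), the main term in (3.17) lies in $[\lambda,9K\lambda]$. Equations (3.16)–(3.17) now give $Z=O(1)$, so their errors are $o(1)$. This proves (G2) and (G3). □

**Remark 1** Bounding $\sum b_j$ by evaluating the matrix on a comparison vector, as in (3.13), is a device also used by Xie [10, Lemma 2]. There it serves to prove convergence when the gradients are bounded.

**Theorem 3.6** Suppose that Assumptions 3.1–3.2 hold with $0<p\le1$. For any line search constants and any neighborhood $V$ of $\bar x$, there is a nonempty open set of pairs $(x_0,B_0)$, with $x_0\in\Omega$ and $B_0\succ0$, from which the BFGS method jams in $V$.

**Proof** Take $c=0$, $a_j=q^j$ and $L$ large. We construct two auxiliary steps and start the method at the point $x_2$ that they reach.

By (3.2), the ray $\bar x+t\nu(0)$, $t>0$, contains a point $x_0$ with $\ln\mu_0=La_0$ and $\|x_0-\bar x\|=O(1/\mu_0)$. It satisfies (3.1). For $k=0$ and then $k=1$, set

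$$E_k=\exp\big(-L(a_{k+1}-\sigma a_k)\big),\qquad N_k=u_{k-1}E_k/\mu_k,\qquad v_k=\xi e'+N_kz_1+E_kz_2,$$

where $\xi$ is determined by $g_k^Tv_k=-1$. As in (3.6), $u_{k-1}E_k\le\eta$, so $\xi=1+O(\eta)$. Thus $v_k$ is good, with strict inequalities in (G1)–(G3). Take a step with $\kappa_k=1$, using Lemma 3.4.

Keep $x_0$ and $x_1$ fixed, and let $x_2$ vary in a small open ball. Define $\delta_1=-g_1^T(x_2-x_1)$ and $v_1=(x_2-x_1)/\delta_1$. By continuity and Lemma 3.4, $x_0,x_1,x_2$ remains a chain. Consider all pairs $(x_2,B_2)$ with

$$B_2=B_*+\frac{y_0y_0^T}{y_0^Ts_0}+\frac{y_1y_1^T}{y_1^Ts_1},\qquad B_*\succ0,\quad\|B_*-\Pi\|<\eta.$$

They form a nonempty open set.

Run BFGS from such a pair, numbering the iterations from $2$. Suppose that $x_0,\dots,x_k$ is a chain. By (1.2), $B_k$ has the form (3.11) with $b_0=b_1=0$. It is positive definite because all $y_j^Ts_j>0$. By Lemma 3.5, the normalized search direction is good. By Lemma 3.4, an admissible step exists, and any such step extends the chain. Hence every run is an infinite chain.

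By (3.5), the run stays in $V$ and converges, with $\|x_j-x_\infty\|=(1+o(1))\|e\|\delta_j$. Since $\mu_j\to\infty$, we have $\varrho(x_\infty)=0$. For $j\ge1$, $\|g_j\|$ is comparable to $\mu_j$. The rates in Definition 3.3 now follow from (3.4).

Finally, let $e_\infty$ be a limit point, as $k\to\infty$, of the vectors $\hat e$ in Lemma 3.5. It is orthogonal to $\nu(\omega(x_\infty))$ and $\nu'(\omega(x_\infty))$, and $(\nabla h(x_\infty)+c)^Te_\infty=-1$. Both $A$ and $A_\omega$ therefore vanish at $(x_\infty+te_\infty,\omega(x_\infty))$. So $\varrho(x_\infty+te_\infty)=0$ for small $|t|$, and the objective has derivative $-1$ along this boundary segment at $x_\infty$. □

The initial matrices just constructed are very ill conditioned. The next theorem shows that the method can produce such matrices by itself.

**Theorem 3.7** Suppose that Assumptions 3.1–3.2 hold with $1/2\le p\le1$. For any line search constants and any neighborhood $V$ of $\bar x$, there is a nonempty open set of pairs $(x_0,c)\in\Omega\times\mathbb R^n$ such that the BFGS method for $f(x)+c^Tx$ jams in $V$ from $(x_0,I)$.

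**Proof** Adding a fixed linear function to $h$ only translates the set of vectors $c$. We may thus assume $\|e\|=1$ and $\nabla h(\bar x)=-e$. Here $\sigma=1$, and we use the profile $5,7,9,\dots$ of Lemma 2.1.

Consider the open set of pairs $(x_0,v_0)$ with $E_0>0$ and

$$\|x_0-\bar x\|<\eta^2,\quad\|v_0-e\|<\eta^2,\quad|\ln\mu_0-5L|<1,\quad|\ln E_0+2L|<\tfrac12,\quad|\mu_0N_0/E_0-1|<0.1.$$

It is nonempty: choose $x_0$ as in the preceding proof, and take $v_0=e'+\exp(-2L)(z_2+z_1/\mu_0)$. Put

$$c=-v_0/\|v_0\|^2-\nabla f(x_0).$$

Since $v\mapsto-v/\|v\|^2$ is a homeomorphism of $\mathbb R^n\setminus\{0\}$, the resulting pairs $(x_0,c)$ form an open set. We have $c-\mu_0\nu_0=O(\eta^2)$, so (3.1) holds. Also $g_0=-v_0/\|v_0\|^2$. The first normalized search direction is therefore $v_0$, which is good.

Take any admissible first step. By (3.4), $\mu_1$, $\theta_0$ and $\delta_0$ are comparable to $\exp(7L)$, $\exp(-5L)$ and $\exp(-3L)$, respectively. The updated matrix is

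$$B_1=B_*+\frac{y_0y_0^T}{\kappa_0\delta_0},\qquad B_*=I-\frac{v_0v_0^T}{\|v_0\|^2}=\Pi+O(\eta^2),$$

and its inverse is

$$B_1^{-1}=\Big(I-\frac{v_0y_0^T}{\kappa_0}\Big)\Big(I-\frac{y_0v_0^T}{\kappa_0}\Big)+\frac{\delta_0}{\kappa_0}v_0v_0^T.$$

Let $z=g_0+y_0/\kappa_0=B_*y_0/\kappa_0$, whose norm is comparable to $\mu_1$. Using $v_0^Tg_1=\kappa_0-1$ and $y_0^Tz=\kappa_0\|z\|^2$, we get

$$B_1^{-1}g_1=z-\big(\|z\|^2+O(\delta_0)\big)v_0,\qquad g_1^TB_1^{-1}g_1=\|z\|^2+O(\delta_0).$$

The second normalized direction is thus $v_1=v_0+O(1/\mu_1)$. Hence

$$E_1=E_0+O(\theta_0+1/\mu_1)=(1+o(1))E_0.$$

Since $a_2-a_1=2$, conditions (G1) and (G3) hold.

The secant equation gives $y_0^Tv_1=-s_0^Tg_1/(g_1^TB_1^{-1}g_1)=O(\delta_0)$. By (3.9) with $k=1$,

$$(\mu_1-\mu_0)N_1=u_0E_1+O(\delta_0).$$

As $\delta_0=o(E_1)$ and $u_0\ge1$, this proves (G2).

So $v_1$ is good, and every admissible second step gives a chain $x_0,x_1,x_2$. For $k\ge2$, the matrix $B_k$ has the form (3.11) with $b_0=0$. The induction and the limit argument of Theorem 3.6 now apply. □

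**Corollary 3.8** Fix any line search constants.

1) For each $0<p\le1$, BFGS for $F_p$ jams from a nonempty open set of initial data. It does so in any prescribed neighborhood of any positive semidefinite matrix $\bar X$ of rank one with $\operatorname{tr}\bar X\ne1$. For $F_0$, every WWP run reaches or converges to the minimizer.

2) For a nonempty open set of pairs $(X_0,C)$, BFGS with the identity as initial matrix jams on $\operatorname{tr}(CX)+\operatorname{tr}(X\ln X-X)$, whose minimizer is $\exp(-C)$.

3) For each $n\ge3$ and $0<p<1$, BFGS jams from a nonempty open set of initial data on the strongly convex function (2.3).

**Proof** After a rotation, $\bar X=\operatorname{diag}(0,t)$ with $0<t\ne1$. Let $A(X,\omega)=w^TXw$ with $w=(\cos\omega,\sin\omega)^T$. Then $A(\bar X,\omega)=t\sin^2\omega$, and Assumption 3.1 holds with $\bar\omega<\pi/4$ and $\varrho=\lambda_{\min}$.

The smooth part is $h=\operatorname{tr}X-\lambda_{\max}(X)^p/p$ for $p<1$, and $h=\varphi_1(\lambda_{\max}(X))$ for $p=1$. It is analytic near $\bar X$. Its first and second derivatives along $\operatorname{diag}(0,1)$ are $1-t^{p-1}$ and $(1-p)t^{p-2}$ in the first case, and $\ln t$ and $1/t$ in the second. So Assumption 3.2 holds with $e=\pm\operatorname{diag}(0,1)$, and Theorems 3.6–3.7 apply. The level sets of $F_0$ are compact in $\Omega$, so Powell's theorem applies to $F_0$.

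For (2.3), take $\bar x=(0,0,1,0,\dots,0)^T$, $e=-\bar x$ and $A=x^{(1)}-2\omega x^{(2)}+\omega^2$. □

**Remark 2** On an open domain, compactness of the level set in Powell's theorem cannot be weakened to boundedness, even for analytic strongly convex functions. The word "bounded" in the version quoted in [9, Theorem 3.1] must therefore be read as "compact".

**Remark 3** The failing runs extend to matrices of any larger order. Start from $\operatorname{diag}(X_0,I)$, extend $C$ by zero, and extend $B_0$ by the identity on the orthogonal complement of the $2\times2$ block. Only that block then moves. We do not claim openness in the larger space.

**Remark 4** Exact line searches are admissible along these runs by Lemma 3.4. With exact searches, Dixon's theorem [14] shows that all methods of the convex Broyden class generate the same iterates. These methods, including DFP, therefore also fail on the examples above.

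**Remark 5** The rule of Li and Fukushima [11] accepts an update when $y_j^Ts_j/\|s_j\|^2\ge\epsilon\|g_j\|^\gamma$. In Theorem 3.6, the logarithm of the ratio of the two sides is $L(2\sigma-q-\gamma)q^j+O(q^j)$. If $0<\gamma<2\sigma-q$ and $L$ is large, every update is accepted, so this cautious method jams too. For square roots and the entropy, this covers all $0<\gamma\le0.64$.

## 4 Global Convergence of a Two-Sided Cautious Method

We combine the lower test of [11] with the upper test of [1]. No projection step is used.

**Algorithm 1** Two-sided cautious BFGS

**Initialization** Choose $x_0\in\Omega$, $B_0\succ0$ and constants $\epsilon,\Lambda,\gamma>0$. Set $j=0$.

**While** $g_j\ne0$ **do**

1. Take a step in $\Omega$ along $d_j=-B_j^{-1}g_j$ that satisfies (1.3)–(1.4).
2. If $y_j^Ts_j\ge\epsilon\|g_j\|^\gamma\|s_j\|^2$ and $\|y_j\|\le\Lambda\|g_j\|^{-\gamma}\|s_j\|$, compute $B_{j+1}$ by (1.2). Otherwise keep $B_{j+1}=B_j$.
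3. Increase $j$ by one.

**End while**

**Assumption 4.1** We have $f=h+\psi$, where $h\in C^1(\mathbb R^n)$ and $\psi$ is a closed proper convex function whose domain has interior $\Omega$. The function $\psi$ is essentially smooth: it is differentiable on $\Omega$, and $\|\nabla\psi(x)\|\to\infty$ as $x$ tends to any point of $\partial\Omega$. The set $\{x\in\Omega\mid f(x)\le f(x_0)\}$ is bounded.

All the functions in Corollary 3.8 satisfy this assumption.

**Theorem 4.2** Under Assumption 4.1, Algorithm 1 is well defined. Unless it stops at a stationary point, it satisfies $\liminf_j\|g_j\|=0$, and $f(x_j)\to\inf f$ if $f$ is convex. If $x_j\to x^*\in\Omega$, and $f$ is $C^2$ near $x^*$ with $\nabla^2f(x^*)\succ0$, then only finitely many updates are skipped.

**Proof** If the search ray leaves $\Omega$, the slope of $f$ tends to $+\infty$ at the exit point [15, Lemma 26.2]. Otherwise the ray leaves the bounded level set. In both cases the slope reaches $\zeta_1g_j^Td_j$, and the first such point satisfies (1.3)–(1.4). Also, $f$ is bounded below on the level set, since $\psi$ has an affine minorant.

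Suppose that $\|g_j\|\ge\epsilon_0>0$ for all $j$.

Case (i): infinitely many updates are made. On those iterations, $y_j^Ts_j/\|s_j\|^2$ is bounded away from zero and $\|y_j\|^2/y_j^Ts_j$ is bounded above. Under these two bounds, [3, Theorem 2.1] provides $\beta>0$ such that $s_j^TB_js_j\ge\beta\|B_js_j\|\|s_j\|$ for at least half of the first $t$ updates, for every $t$. Equivalently,

$$-g_j^Ts_j\ge\beta\|g_j\|\|s_j\|.\tag{4.1}$$

On these infinitely many iterations, (1.4) and the upper test give

$$(1-\zeta_2)\beta\epsilon_0\le\|y_j\|\le\Lambda\epsilon_0^{-\gamma}\|s_j\|.$$

By (1.3), each of them reduces $f$ by at least a fixed positive amount, which is impossible.

Case (ii): $B_j$ is eventually constant. Then (4.1) holds for all large $j$, with some $\beta>0$. Hence

$$f(x_j)-f(x_{j+1})\ge\zeta_1\beta\|g_j\|\|s_j\|,\tag{4.2}$$

and $x_j$ converges to some $x_\infty$. If $x_\infty\in\Omega$, then $y_j\to0$, contrary to $\|y_j\|\ge(1-\zeta_2)\beta\epsilon_0$. So $x_\infty\in\partial\Omega$ and $\|g_j\|\to\infty$.

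There are then infinitely many $k$ with $\|g_k\|=\min_{j\ge k}\|g_j\|$. For large such $k$, sum (4.2) over $j\ge k$. Lower semicontinuity and convexity of $\psi$ give

$$\zeta_1\beta\|g_k\|\|x_k-x_\infty\|\le f(x_k)-f(x_\infty)\le\nabla\psi(x_k)^T(x_k-x_\infty)+C\|x_k-x_\infty\|,$$

where $C$ is a local Lipschitz constant of $h$. Along a subsequence,

$$\nabla\psi(x_k)/\|g_k\|\to\bar n,\qquad(x_k-x_\infty)/\|x_k-x_\infty\|\to\bar t,\qquad\bar n^T\bar t\ge\zeta_1\beta>0.$$

On the other hand, for fixed $z\in\Omega$, the quantity $\nabla\psi(x_k)^T(z-x_k)\le\psi(z)-\psi(x_k)$ is bounded above. Dividing by $\|g_k\|$ gives $\bar n^T(z-x_\infty)\le0$. Applying this with each iterate as $z$ gives $\bar n^T\bar t\le0$, a contradiction.

Thus $\liminf_j\|g_j\|=0$. If $f$ is convex, then $f(x_j)-f(z)\le\|g_j\|\|x_j-z\|$ for every $z\in\Omega$, so the decreasing values $f(x_j)$ tend to $\inf f$.

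Under the hypotheses of the last assertion, $g_j\to0$. For large $j$, the ratios $y_j^Ts_j/\|s_j\|^2$ and $\|y_j\|/\|s_j\|$ stay between positive constants. Both tests are therefore eventually passed. □

**Remark 6** Case (ii) also covers steepest descent. On the examples of Corollary 3.8, steepest descent converges under every WWP line search, including from the starting points at which BFGS jams.

## 5 Conclusions

Root and entropy singularities can defeat the classical BFGS method on simple convex problems. Under Assumptions 3.1–3.2, neither the choice of strong Wolfe steps nor a small perturbation of the initial data prevents the failure. The failing iterates converge with R-order $q>1$, so a stopping rule based only on step lengths or changes in $f$ would report success. Adding the upper cautious test of [1] to the Li–Fukushima test removes the failure under Assumption 4.1, and eventually leaves the updates unchanged near a nondegenerate minimizer.

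The open sets constructed here are small and lie very close to the boundary, and we do not estimate how often jamming occurs in floating point computation. The negative results do not cover polyhedral domains, or WWP steps that violate (1.5) for every finite $\zeta_3$.

## References

[1] Yuan G L, Zhao X, Yu J J. Global convergence of a cautious projection BFGS algorithm for nonconvex problems without gradient Lipschitz continuity. Acta Math Sci, 2024, **44B**(5): 1735–1746

[2] Powell M J D. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. Nonlinear Programming, SIAM-AMS Proceedings, 1976, **9**: 53–72

[3] Byrd R H, Nocedal J. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J Numer Anal, 1989, **26**(3): 727–739

[4] Dai Y H. Convergence properties of the BFGS algorithm. SIAM J Optim, 2002, **13**(3): 693–701

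[5] Mascarenhas W F. The BFGS method with exact line searches fails for non-convex objective functions. Math Program, 2004, **99**: 49–61

[6] Dai Y H. A perfect example for the BFGS method. Math Program, 2013, **138**: 501–530

[7] Diao R. Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686, 2026

[8] Lewis A S, Overton M L. Nonsmooth optimization via quasi-Newton methods. Math Program, 2013, **141**: 135–163

[9] Guo J, Lewis A S. BFGS convergence to nonsmooth minimizers of convex functions. arXiv:1703.06690, version of March 2017

[10] Xie Y. BFGS on convex nonsmooth functions: convergence and failure. arXiv:2611.39599, 2026

[11] Li D H, Fukushima M. On the global convergence of the BFGS method for nonconvex unconstrained optimization problems. SIAM J Optim, 2001, **11**(4): 1054–1064

[12] Mannel F. A globalization of L-BFGS and the Barzilai-Borwein method for nonconvex unconstrained optimization. arXiv:2401.03805, 2024

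[13] Wolfe P. On the convergence of gradient methods under constraint. IBM J Res Develop, 1972, **16**(4): 407–411

[14] Dixon L C W. Variable metric algorithms: necessary and sufficient conditions for identical behavior of nonquadratic functions. J Optim Theory Appl, 1972, **10**(1): 34–40

[15] Rockafellar R T. Convex Analysis. Princeton: Princeton University Press, 1970
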